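\documentclass[aps,prx,reprint,amsmath,amssymb,nofootinbib]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage{amsthm,dsfont,bm,hyperref}

\newcommand{\one}{\mathds{1}}
\newcommand{\rr}{\,\|\,}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Aset}{\mathcal{A}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|{#1}\rangle}
\newcommand{\bra}[1]{\langle{#1}|}
\newcommand{\ketbra}[1]{\ket{#1}\!\bra{#1}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Long-Range Order in the R\'enyi Barycenter of Quantum Channels\\ and the Shape of the Reliability Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Holevo barycenter of many uses of a quantum channel need not be a product state, but its marginals of fixed size are known to become product as the block length grows. We ask whether the same holds for the R\'enyi barycenters of order below one, which enter the bounds on error exponents. The answer is negative: these states can have long-range order. Given a compact set of orders in $(0,1)$ and a finite mixture of tensor powers, we construct a finite-dimensional memoryless channel whose barycenters reproduce that mixture on a designated output subsystem, on a prescribed number of uses and to a prescribed accuracy, at all large block lengths. Moreover, we show that every bounded non-increasing function that is positive precisely on $[0,1)$ can be approximated, away from rate zero and after a common rescaling of both axes, by the reliability function of a memoryless quantum channel. In particular, the optimal error exponent can stay almost constant up to any given fraction of the capacity smaller than one.
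\end{abstract}


\maketitle

\section{Introduction}
All ensembles that attain the Holevo capacity of a quantum channel have the same average output, the \textit{Holevo barycenter}. It is the center of the smallest relative-entropy ball containing the outputs of the channel~\cite{SW}. Chakraborty, Mancini, Rossetti and Winter~\cite{CMRW} showed that this state is not multiplicative under tensor products, by combining Hastings' counterexample to additivity~\cite{Hastings} with direct sums of channels~\cite{FW}. Locally, however, the correlations disappear when one channel is used many times. Building on the capacity formula of Schmitt~\cite{Schmitt} (see also Ref.~\cite{Lami}), Das~\cite[Theorem S10.4]{Das} showed that the marginals on any fixed number of uses converge to a tensor power.

The capacity only describes the rates at which the error vanishes. The speed at which it vanishes is the \textit{reliability function}, and the standard bounds on it involve R\'enyi divergences of order $\alpha<1$, each of which has its own barycenter. For classical-quantum channels the R\'enyi capacities are additive~\cite{Holevo}, so these barycenters tensorize. Above a critical rate, the reliability function then equals the convex sphere-packing exponent~\cite{Dalai,Renes,LiYang}. For general channels, the regularized random-coding exponent is achievable~\cite{ChengLiu}. It is thus natural to expect that regularization restores the whole picture, with locally product barycenters and a convex reliability function at high rates.

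We show that both expectations fail. Theorem~\ref{thm:order} gives, for any compact set of orders in $(0,1)$, a channel whose barycenters are mixtures of macroscopically distinct phases, with approximately prescribed weights, at all large block lengths. On a designated output subsystem, every local limit allowed by permutation symmetry can be approximated in this way. Theorem~\ref{thm:shape} shows that, up to rescaling and an arbitrarily small error, and away from rate zero, the reliability function below capacity can follow any bounded, positive, non-increasing curve.

Both theorems rest on a family of channels, each almost useless however often it is repeated, any two of which activate each other. For two channels this implies non-additivity of the classical capacity. We do not claim that consequence as new, since a violation for the closely related entanglement cost has recently been reported (see Sec.~I of Ref.~\cite{Lami}). We need arbitrarily many channels, and inputs that work without knowledge of which channel acts where, so we give a complete construction. It borrows the use of erasure and flagged mixtures from Smith and Yard~\cite{SY}, hashing in mutually unbiased bases from Refs.~\cite{FHS,BFW}, and an overlap argument from monogamy games~\cite{TFKW}. Its zero-error counterpart is due to Alon and Lubetzky~\cite{AL}.

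\section{The R\'enyi Barycenter and Direct Sums}
All Hilbert spaces are finite-dimensional and logarithms are binary. For $\alpha\in(0,1)$ we write $s\equiv(1-\alpha)/\alpha$. The Petz divergence $D_\alpha(\tau\rr\sigma)\equiv\frac{1}{\alpha-1}\log\Tr\tau^\alpha\sigma^{1-\alpha}$ is at most the relative entropy $D(\tau\rr\sigma)$.

For a channel $\NN$, let $\Aset(\NN)$ be the convex hull of the operators $\NN(\rho)^\alpha$, with $\rho$ ranging over input states. The R\'enyi capacity is defined by
\begin{equation*}
 Z(\NN)\equiv\min_{A\in\Aset(\NN)}\Tr A^{1/\alpha},\qquad
 \chi_\alpha(\NN)\equiv-\frac1s\log Z(\NN).
\end{equation*}
The minimizer $A$ is unique by strict convexity. We call
\begin{equation*}
 \Omega_\alpha(\NN)\equiv A^{1/\alpha}/Z(\NN)
\end{equation*}
the \textit{R\'enyi barycenter}. H\"older's inequality gives, for every state $\sigma$,
\begin{equation}
\label{eq:radius}
 \chi_\alpha(\NN)\leq\max_\rho D_\alpha\bigl(\NN(\rho)\rr\sigma\bigr).
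\end{equation}
The first-order condition at the minimizer shows that equality holds for $\sigma=\Omega_\alpha(\NN)$, so this state is the center for $D_\alpha$ (cf.\ Ref.~\cite{MH}). Product ensembles show that $\chi_\alpha$ is superadditive, and hence $\chi_\alpha^\infty(\NN)\equiv\lim_n\chi_\alpha(\NN^{\otimes n})/n$ exists.

The direct-sum formula of Refs.~\cite{FW,CMRW} carries over:
\begin{equation}
\label{eq:sum}
 \Omega_\alpha\Bigl(\bigoplus_i\NN_i\Bigr)
 =\bigoplus_i\frac{2^{\chi_\alpha(\NN_i)}}{\sum_j2^{\chi_\alpha(\NN_j)}}\,\Omega_\alpha(\NN_i).
\end{equation}
Indeed, every output has the form $\bigoplus_i p_i\NN_i(\rho_i)$, and $p_i^\alpha\geq p_i$. It therefore suffices to minimize over $\bigoplus_i p_iA_i$ with $A_i\in\Aset(\NN_i)$. The minimum of $\sum_ip_i^{1+s}Z(\NN_i)$ is attained at $p_i\propto Z(\NN_i)^{-1/s}$, where the $i$-th term is proportional to $p_i$.

\section{Channels that Activate Each Other}
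A \textit{flagged channel} has the form $\KK(\rho)=\bigoplus_fp_f\KK_f(\rho)$. The flag $f$ is drawn independently of the input and given to the receiver. We associate with $\KK$ the \textit{reference state} $\omega_\KK\equiv\bigoplus_fp_f\one/d_f$, where $d_f$ is the output dimension of $\KK_f$. A \textit{pattern} is a sequence $\bm a\in\{1,\ldots,J\}^n$ of labels, and $n_a$ denotes the number of occurrences of the label $a$.

\begin{prop}
\label{prop:switch}
For all $J\geq2$ and $\kappa,\Gamma>0$ there are flagged channels $\KK_1,\ldots,\KK_J$ on a common input space, with reference states $\omega_a$, such that the following holds for every $n$.

(a) $D\bigl(\KK_a^{\otimes n}(\rho)\rr\omega_a^{\otimes n}\bigr)\leq n\kappa$ for all $a$ and $\rho$.

(b) There are $n$-use inputs $\psi_{\pi,v}$, indexed by independent uniform variables $\pi,v$ on finite sets, with the following property. Given $\pi$, a pattern $\bm a$, and the flags $f$ of $\KK_{a_1}\otimes\cdots\otimes\KK_{a_n}$, there is a projective measurement on the output with $2^Y$ outcomes, $Y=Y(\pi,\bm a,f)$, whose result is determined by $v$ and is uniformly distributed. For every pattern and every $x>0$,
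\begin{equation}
\label{eq:links}
 \Ex_{\pi,f}\,2^{-xY}\leq2^{-\Gamma(1-2^{-x})(n-\max_an_a)}.
\end{equation}
\end{prop}

We first construct a pair of flagged channels $\MM$ and $\TT$, depending on a large power of two $L$. Put
\begin{equation*}
 m=70\log L,\qquad u=70m.
\end{equation*}
On $3m$ qubits there are $2^{3m}+1$ mutually unbiased bases, each a joint eigenbasis of Pauli operators~\cite{BBRV}. Choose $L$ of them, $\{\ket{\theta,x}\}_{x\in\FF_2^{3m}}$ for $\theta=1,\ldots,L$, and label their vectors by the eigenvalues of independent generators. Then each $\sum_x(-1)^{z\cdot x}\ketbra{\theta,x}$ is a Pauli operator up to sign. Identify $\FF_2^{3m}$ with the field of that size, and let $h_g(x)$ be the first $m$ bits of the product $gx$. The map $h_g$ is linear over $\FF_2$, and for uniform $g$ two distinct arguments collide with probability exactly $2^{-m}$.

Let $\beta=(g,\theta_1,\ldots,\theta_{70})$, which takes $2^{3m}L^{70}=2^{4m}$ values. The input of either channel consists of registers $E_1,\ldots,E_{70}$ of $3m$ qubits each, together with one register $S_\beta$ of $u/2$ qubits for every $\beta$. We write $P(x)$, $x\in\FF_2^u$, for the Hermitian Pauli operators on $u/2$ qubits, and $[x,y]$ for the symplectic form.

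The channel $\MM$ has a uniform flag $\beta$. It measures each $E_i$ in the basis $\theta_i$ and hashes each outcome with $h_g$, which produces a key $k=(k_1,\ldots,k_{70})\in\FF_2^u$. It applies $P(k)$ to $S_\beta$, outputs $S_\beta$, and discards everything else, including the key. Thus
\begin{equation*}
 W_\beta(x)\equiv\MM_\beta^\dagger\bigl(P(x)\bigr)=P(x)_{S_\beta}\otimes C_\beta(x),
\end{equation*}
where $C_\beta(x)$ is the observable $(-1)^{[x,k]}$ on the registers $E_i$. By linearity of $h_g$, it is a Pauli operator up to sign, and $C_\beta(x+y)=C_\beta(x)C_\beta(y)$.

The flag of $\TT$ is a family $(x_\beta)_\beta$ of independent uniform elements of $\FF_2^u$. Given the flag, $\TT$ conjugates its input by a uniformly random Pauli operator that commutes with all the $W_\beta(x_\beta)$. Equivalently, it projects the input orthogonally onto the algebra that they generate.

The next three lemmas bound what these channels can do separately.

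\begin{lem}
\label{lem:hash}
Let $\rho$ be a state on $EG_1\cdots G_L$, where $E$ has $3m$ qubits and the $G_\theta$ are arbitrary. Let $\rho^{\theta,g}_{KG_\theta}$ be obtained by measuring $E$ in the basis $\theta$ and hashing the outcome with $h_g$. Then
\begin{equation*}
 \Ex_{\theta,g}\bigl\|\rho^{\theta,g}_{KG_\theta}-2^{-m}\one_K\otimes\rho_{G_\theta}\bigr\|_1\leq\sqrt{5/L}.
\end{equation*}
\end{lem}

\begin{proof}
Fix $\theta$. For each $g$, the trace norm is attained by an observable $\sum_k\ketbra{k}\otimes V_{g,k}$ with Hermitian contractions $V_{g,k}$ on $G_\theta$. Set $X_{g,k}=V_{g,k}-2^{-m}\sum_{k'}V_{g,k'}$, so that
\begin{equation*}
 \|X_{g,k}\|_\infty\leq2,\quad\sum_kX_{g,k}=0,\quad\sum_kX_{g,k}^2\leq2^m\one.
\end{equation*}
The average of the trace norm over $g$ equals $\Tr\rho\,O^\theta$, where
\begin{equation*}
 O^\theta=\sum_x\ketbra{\theta,x}\otimes O_x^\theta,\qquad O_x^\theta=\Ex_gX_{g,h_g(x)}.
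\end{equation*}
We claim that $\sum_x(O_x^\theta)^2\leq2^m\one$. For a unit vector $\xi$, put $\eta_x=O_x^\theta\xi$ and $\zeta_{g,k}=\sum_x(\delta_{k,h_g(x)}-2^{-m})\eta_x$. The collision probability gives $\Ex_g\sum_k\|\zeta_{g,k}\|^2\leq\sum_x\|\eta_x\|^2$. The claim follows from
\begin{equation*}
 \sum_x\|\eta_x\|^2=\Ex_g\sum_k\langle\zeta_{g,k},X_{g,k}\xi\rangle
 \leq\Bigl(2^m\sum_x\|\eta_x\|^2\Bigr)^{1/2}.
\end{equation*}
Now let $\theta\neq\theta'$, and take unit vectors $\phi=\sum_x\ket{\theta,x}\otimes\phi_x$ and $\psi=\sum_z\ket{\theta',z}\otimes\psi_z$. The operators $O_x^\theta$ and $O_z^{\theta'}$ act on different systems and commute. Hence
\begin{equation*}
 |\langle\phi,O^\theta O^{\theta'}\psi\rangle|
 \leq2^{-3m/2}\sum_{x,z}\|O_z^{\theta'}\phi_x\|\,\|O_x^\theta\psi_z\|
 \leq2^{-m/2},
\end{equation*}
by Cauchy--Schwarz and the claim. Expanding the square gives $\|\frac1L\sum_\theta O^\theta\|_\infty^2\leq4/L+2^{-m/2}\leq5/L$.
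\end{proof}

A state $\rho_{AR}$ is \textit{$L$-extendible} if some state on $AR_1\cdots R_L$ has all its marginals on $AR_\theta$ equal to $\rho_{AR}$.

\begin{lem}
\label{lem:M}
If $L$ is sufficiently large, then every $L$-extendible state $\rho_{AR}$, with $A$ the input of $\MM$, satisfies
\begin{equation*}
 D\bigl((\MM\otimes\mathrm{id})(\rho_{AR})\rr\omega_\MM\otimes\rho_R\bigr)\leq L^{-1/3}.
\end{equation*}
\end{lem}

\begin{proof}
Fix $i$ and the bases $\theta_l$ with $l\neq i$. In the extended state, measure $E_1,\ldots,E_{i-1}$ in their bases and make $L$ copies of the outcomes. Let $G_\theta$ consist of one such copy, of $R_\theta$, and of all the registers $S_\beta$ whose index has $\theta_i=\theta$, the other bases as fixed, and any $g$. These systems are disjoint for different $\theta$. Given $g$, one can obtain $k_1,\ldots,k_{i-1}$, $S_\beta$ and $R$ from $G_{\theta_i}$.

By Lemma~\ref{lem:hash}, on average over $\beta$, the key block $k_i$ is therefore within $\sqrt{5/L}$ in trace norm of being uniform and independent of $k_1\cdots k_{i-1}S_\beta R$. By the triangle inequality, the whole key is within $70\sqrt{5/L}$ of being uniform and independent of $S_\beta R$. Such an ideal key completely depolarizes $S_\beta$. The two states in the statement are thus at trace distance at most $\epsilon=35\sqrt{5/L}$.

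Their relative entropy is the difference of their conditional entropies of the $u/2$ output qubits given $\beta$ and $R$. By the continuity bound of Ref.~\cite{Winter}, it is at most $\epsilon u+(1+\epsilon)H_{\mathrm{bin}}\bigl(\frac{\epsilon}{1+\epsilon}\bigr)=O(L^{-1/2}\log L)$, where $H_{\mathrm{bin}}$ is the binary entropy.
\end{proof}

\begin{lem}
\label{lem:T}
Consider a tensor product of channels $\TT$ with parameters $L^{(1)},L^{(2)},\ldots$. The relative entropy of any output with respect to the reference state is at most $\sum_i2(L^{(i)})^{-70}$.
\end{lem}

\begin{proof}
Let $U$ range over sets of pairs $(i,\beta)$, where $i$ indexes the factors. Let $W_U(x)$ be the product of the corresponding operators $W_\beta(x_\beta)$, in a fixed order. Given the flags $x$, the output $\tau_x$, of dimension $d$, contains only these Pauli components of the input $\rho$. Therefore
\begin{equation*}
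 D(\tau_x\rr\one/d)\leq\log\bigl(d\Tr\tau_x^2\bigr)\leq\log\sum_U|\Tr\rho W_U(x)|^2.
\end{equation*}

Fix $U$. The map $x\mapsto W_U(x)$ is multiplicative up to phases, and its commutation relations define an alternating form, say of rank $2\nu$. Split the space of the $x$ into a nondegenerate subspace and the radical. The first part gives all Pauli operators on a tensor factor of $\nu$ qubits. An element of the radical gives a unitary $V$ on the other factor. For each such $V$,
\begin{equation*}
 \sum_P|\Tr\rho(P\otimes V)|^2=2^\nu\|\Tr_2\rho(\one\otimes V)\|_2^2\leq2^\nu.
\end{equation*}
Hence $\Ex_x|\Tr\rho W_U(x)|^2\leq2^{-\nu}$.

The rank is additive over the factors $i$. Suppose that one factor contributes $j\geq1$ elements to $U$. Its form has rank at least $u$, because it restricts to $[\cdot,\cdot]$ for a single $\beta$. It is also the sum of a form of rank $ju$, from the registers $S_\beta$, and a form of rank at most $6u$, from the $3u$ qubits of the registers $E_l$. So its rank is at least $\max(1,j-6)u\geq ju/7=10mj$.

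Summing over $U$ and using concavity of the logarithm, each factor contributes at most $2^{4m}\log(1+2^{-5m})\leq2^{1-m}=2L^{-70}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:switch}]
Put $L_1=1$. Choose powers of two $L_2<\cdots<L_J$, large enough for Lemma~\ref{lem:M}, such that
\begin{equation}
\label{eq:L}
 \sum_{b\geq2}2L_b^{-1/12}\leq\kappa,\qquad L_b^{1/4}\geq2J^2\Gamma L_{b-1}.
\end{equation}
Let $\MM^{(b)},\TT^{(b)}$ be the pair with parameter $L_b$, and let $t_b=\lceil L_b^{5/4}\rceil$. For every $b\geq2$, the common input contains $t_b$ input registers of $\MM^{(b)}$ and $t_b$ of $\TT^{(b)}$.

The channel $\KK_a$ applies $\MM^{(a)}$ to its $t_a$ registers (if $a\geq2$), applies $\TT^{(b)}$ to its $t_b$ registers for every $b>a$, and discards the other registers. Each of these outputs is then delivered with probability $1/L_a$, independently, and is otherwise replaced by an erasure flag.

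To prove (a), apply the chain rule for the relative entropy, taking all the outputs of type $\TT$ first. By Lemma~\ref{lem:T} and data processing, they contribute at most $n\sum_{b>a}2t_bL_b^{-70}$.

Next consider one copy of $\MM^{(a)}$, with input $A$, and let $R$ denote all the preceding outputs. The state of $AR$ is $L_a$-extendible: hand each preceding output to one of $L_a$ receivers chosen at random, and give an erasure flag to the others. This copy is itself delivered with probability $1/L_a$, so by Lemma~\ref{lem:M} it contributes at most $L_a^{-4/3}$. The total is at most $n\sum_{b\geq2}t_bL_b^{-4/3}\leq n\kappa$.

To prove (b), let $\pi$ consist of independent uniform permutations $\pi_{b,l}$ of the $n$ uses, for $b\geq2$ and $l\leq t_b$. A \textit{link} joins the $l$-th register of $\MM^{(b)}$ in use $i$ to the $l$-th register of $\TT^{(b)}$ in use $\pi_{b,l}(i)$. Let $v$ assign an independent uniform vector $v_e\in\FF_2^u$ to each link $e$, with $u$ determined by $L_b$. In $\psi_{\pi,v}$, each link holds the standard maximally entangled state, with $P(v_e)$ applied to every $S_\beta$ on the side of $\MM^{(b)}$.

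Call a link \textit{open} if $a_i=b>a_{\pi_{b,l}(i)}$, both outputs are delivered, and their flags $\beta$ and $(x_{\beta'})_{\beta'}$ satisfy $x_\beta\neq0$. On an open link the receiver measures $P(x_\beta)\otimes W_\beta(x_\beta)^T$. In the Heisenberg picture this observable becomes $W_\beta(x_\beta)\otimes W_\beta(x_\beta)^T$, so the result is $(-1)^{[v_e,x_\beta]}$ with certainty. These results are independent uniform signs. We let $Y$ be the number of open links.

Let $a<b$ be the two most frequent labels, so that $n_an_b/n\geq(n-\max_cn_c)/J^2$. For each $l$, the number of links from a use labeled $b$ to a use labeled $a$ is hypergeometric with mean $n_an_b/n$. Each of them is open independently with probability at least $1/(2L_aL_b)$. Exponential moments of a hypergeometric variable are at most those of the corresponding binomial variable~\cite[Theorem 4]{Hoeffding}. Thus
\begin{equation*}
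 \Ex\,2^{-xY}\leq\exp\Bigl[-(1-2^{-x})\frac{t_b}{2L_aL_b}\frac{n_an_b}{n}\Bigr],
\end{equation*}
and Eq.~\eqref{eq:L} gives Eq.~\eqref{eq:links}.
\end{proof}

\section{Long-Range Order of the R\'enyi Barycenter}
Suppose that each channel use draws a label $a$ at random and applies $\KK_a$. For $\alpha<1$ the barycenter favors those events on which little information is transmitted, and by Proposition~\ref{prop:switch} these can be confined to almost constant patterns. To fix the weights of the resulting $J$ phases, we also let the sender bet on the label at prescribed odds.

\begin{thm}
\label{thm:order}
Let $I\subset(0,1)$ be compact, let $\mu$ be a probability distribution on $\{1,\ldots,J\}$ with $J\geq2$, and let $0<\epsilon<1$. There is a channel $\NN$, whose output includes a classical label in $\{0,\ldots,J\}$, with the following property. For every $\alpha\in I$ and all sufficiently large $n$, the labels of any two distinct uses $i,j$ in the state $\Omega_\alpha(\NN^{\otimes n})$ satisfy
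\begin{equation*}
 \Pr[a_i=a_j=a]\geq\mu_a-\epsilon,\qquad a=1,\ldots,J.
\end{equation*}
\end{thm}

\begin{proof}
Choose an integer $\ell$, then $\gamma\in(0,1]$, and then $\Gamma$, such that for all $\alpha\in I$
\begin{gather*}
 (1-\alpha)\ell\geq2,\qquad\lambda\equiv s\ell\gamma\ln2\leq\epsilon/8,\\
 J^\ell\bigl(e\,2^{-\Gamma(1-2^{-s})}\bigr)^\alpha\leq\alpha\lambda^2/6.
\end{gather*}
Put $\kappa=\gamma\epsilon/8$ and $R=\log(32/\epsilon)$, and take the channels $\KK_a$ of Proposition~\ref{prop:switch}. For large $d$ there are integers $1\leq d_{ca}\leq d$ such that $R_{ca}\equiv\log(d/d_{ca})$ satisfies
\begin{equation}
\label{eq:bets}
 -\kappa\leq R_{ca}-R-\gamma(\mu_c-\delta_{ca})\leq0.
\end{equation}

We define a channel $\GG$. Its input consists of the input of the $\KK_a$ and a classical pair $(c,y)\in\{1,\ldots,J\}\times\mathbb Z_d$, where $c$ is the bet. It draws a uniform label $a\in\{1,\ldots,J\}$. It outputs $a$, the output of $\KK_a$, and $y$ shifted by noise uniform on $\{1,\ldots,d_{ca}\}$. The channel $\NN$ is the direct sum of $\GG$ and the channel on a one-dimensional space, whose output gets the label $0$.

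Fix $\alpha\in I$. Write $Z_n$ and $\chi_n$ for $Z(\GG^{\otimes n})$ and $\chi_\alpha(\GG^{\otimes n})$, and put $\chi_\infty=\chi_\alpha^\infty(\GG)$ and $\chi_*=R+\frac1s\log J$. Let $w_a(n)$ be the probability that two given uses both have label $a$ in $\Omega_\alpha(\GG^{\otimes n})$, and let
\begin{equation*}
 \xi_n\equiv\max_a\bigl(\mu_a-w_a(n)\bigr)\in[0,1].
\end{equation*}
In the spirit of the cavity method~\cite{ASS}, we will show that if $\xi_n$ is large, adding $\ell$ uses raises $\chi_n$ faster than its asymptotic slope permits.

\textit{The asymptotic slope.} We apply Eq.~\eqref{eq:radius} with
\begin{equation*}
 \sigma=\frac1J\sum_a\bigl(\ketbra{a}\otimes\omega_a\otimes\one/d\bigr)^{\otimes n}.
\end{equation*}
By Eq.~\eqref{eq:bets}, $\sum_a\mu_aR_{ca}\leq R$ for every $c$. If the classical inputs have definite values, some label $a$ therefore has $\sum_iR_{c_ia}\leq nR$. Keep only the block of the output $\tau$ in which all labels equal $a$. Proposition~\ref{prop:switch}(a) and $D_\alpha\leq D$ give
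\begin{equation*}
 \Tr\tau^\alpha\sigma^{1-\alpha}\geq J^{-\alpha n}J^{\alpha-1}2^{-(1-\alpha)n(R+\kappa)}.
\end{equation*}
Every output is a mixture of such states $\tau$, and the left-hand side is concave in $\tau$. Hence
\begin{equation}
\label{eq:slope}
 \chi_\infty\leq\chi_*+\kappa.
\end{equation}

\textit{An ensemble on $\ell$ uses.} Fix a bet $c$ and place it in all $\ell$ uses, together with independent uniform symbols $y_i$ and the inputs $\psi_{\pi,v}$. Let $B\in\Aset(\GG^{\otimes\ell})$ be the average of the $\alpha$-th powers of the outputs, and let $B_{\bm b}$ be its block for the pattern $\bm b$. In the rest of this proof $\|\cdot\|$ is the Schatten norm of order $1/\alpha$.

Given $\pi$ and the flags, the average over $v$ of the $\alpha$-th power of the quantum output is a direct sum of $2^Y$ operators, each of norm at most $2^{-Y}$. The trace of its power $1/\alpha$ is thus at most $2^{-sY}$. Each symbol $y_i$ contributes a factor $2^{-sR_{cb_i}}$. Using convexity for the average over $\pi$, we find
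\begin{equation*}
 \Tr B_{\bm b}^{1/\alpha}\leq J^{-\ell}\,2^{-s\sum_iR_{cb_i}}\,\Ex\,2^{-sY}.
\end{equation*}
By Eqs.~\eqref{eq:links} and~\eqref{eq:bets},
\begin{equation}
\label{eq:B}
 \frac{\Tr B_{\bm b}^{1/\alpha}}{2^{-s\ell(\chi_*-\kappa)}}\leq
 \begin{cases}
 e^{\lambda(\delta_{ca}-\mu_c)},&\bm b=a^\ell,\\
 e\,2^{-\Gamma(1-2^{-s})},&\bm b\text{ not constant}.
 \end{cases}
\end{equation}

\textit{Adding these uses.} Let $A$ be the minimizer for $\GG^{\otimes n}$. By uniqueness, it is permutation invariant. For a vector $t$ of label counts, let $N(t)$ be the number of patterns with these counts, and let $z(t)$ be their total probability in $\Omega_\alpha(\GG^{\otimes n})$. A block of $A$ with counts $t$ has norm $(Z_nz(t)/N(t))^\alpha$.

Let $A'\in\Aset(\GG^{\otimes(n+\ell)})$ be the average of $A\otimes B$ over all permutations of the uses. Consider a block $A'_t$ for a pattern of length $n+\ell$ with counts $t$. A random rearrangement of this pattern ends in $\bm b$ with probability $h_t(\bm b)=N(t-\bm b)/N(t)$, where $t-\bm b$ denotes the remaining counts. The triangle inequality gives
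\begin{equation}
\label{eq:triangle}
 \frac{N(t)^\alpha\|A'_t\|}{Z_n^\alpha}\leq\sum_{\bm b}h_t(\bm b)^{1-\alpha}\,\|B_{\bm b}\|\,z(t-\bm b)^\alpha,
\end{equation}
where terms with negative counts are zero.

Take the norm of order $1/\alpha$ of both sides, as functions of $t$. On the left we obtain at least $(Z_{n+\ell}/Z_n)^\alpha$. On the right, each non-constant $\bm b$ contributes at most $\|B_{\bm b}\|$.

For the constant patterns, put $q_a=t_a/(n+\ell)$. Then $h_t(a^\ell)^{1-\alpha}\leq q_a^{(1-\alpha)\ell}\leq q_a^2$. Since $\sum_aq_a^2\leq1$, Jensen's inequality bounds the power $1/\alpha$ of their sum by
\begin{equation*}
 \sum_aq_a^2\,z(t-a^\ell)\Tr B_{a^\ell}^{1/\alpha}.
\end{equation*}
Moreover, $\sum_tq_a^2z(t-a^\ell)=w_a(n)+O(\ell/n)$. Altogether,
\begin{multline}
\label{eq:cavity}
 \Bigl(\frac{Z_{n+\ell}}{Z_n}\Bigr)^\alpha\leq
 \Bigl(\sum_aw_a(n)\Tr B_{a^\ell}^{1/\alpha}+o(1)\Bigr)^\alpha\\
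 +\sum_{\bm b\text{ not constant}}\|B_{\bm b}\|.
\end{multline}

Now choose the bet $c$ that attains $\xi_n$. Since $\sum_aw_a(n)\leq1$ and $e^\lambda-1\leq\lambda+\lambda^2$,
\begin{align*}
 \sum_aw_a(n)e^{\lambda(\delta_{ca}-\mu_c)}
 &\leq e^{-\lambda\mu_c}\bigl[1+w_c(n)(e^\lambda-1)\bigr]\\
 &\leq e^{-\lambda\xi_n+\lambda^2}.
\end{align*}
The last number is at least $1/e$. By Eq.~\eqref{eq:B} and the choice of $\Gamma$, the remaining terms in Eq.~\eqref{eq:cavity} therefore enlarge the bound by a factor at most $e^{\alpha\lambda^2}$ for large $n$. Thus
\begin{equation*}
 Z_{n+\ell}/Z_n\leq2^{-s\ell(\chi_*-\kappa)}e^{-\lambda\xi_n+2\lambda^2}.
\end{equation*}
Take logarithms, and use Eq.~\eqref{eq:slope} and $2\kappa/\gamma+2\lambda\leq\epsilon/2$. For all large $n$ we obtain
\begin{equation}
\label{eq:increment}
 \chi_{n+\ell}-\chi_n\geq\ell\chi_\infty+\ell\gamma(\xi_n-\epsilon/2).
\end{equation}

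\textit{The direct sum.} By Eq.~\eqref{eq:sum}, the number $k$ of uses with nonzero label in $\Omega_\alpha(\NN^{\otimes n})$ has distribution $p_k\propto\binom nk2^{\chi_k}$. Given $k$, these uses form a uniformly random subset and are in the state $\Omega_\alpha(\GG^{\otimes k})$.

Since $\max_{k\leq n}|\chi_k-k\chi_\infty|=o(n)$, binomial tail bounds show that $p$ gives weight $1-o(1)$ to a window $|k/n-\vartheta|\leq o(1)$, where $\vartheta=2^{\chi_\infty}/(1+2^{\chi_\infty})$. Uniformly in this window, $\binom n{k+\ell}/\binom nk\to2^{-\ell\chi_\infty}$. Summing over the window and using Eq.~\eqref{eq:increment},
\begin{equation*}
 1\geq\sum_kp_{k+\ell}\geq\bigl(1-o(1)\bigr)\sum_kp_k2^{\ell\gamma(\xi_k-\epsilon/2)}.
\end{equation*}
Jensen's inequality yields $\sum_kp_k\xi_k\leq\epsilon/2+o(1)$. Therefore
\begin{align*}
 \Pr[a_i=a_j=a]&\geq\sum_kp_k\frac{k(k-1)}{n(n-1)}w_a(k)\\
 &\geq\vartheta^2(\mu_a-\epsilon/2)-o(1).
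\end{align*}
Finally, signaling with $y$ alone gives $\chi_\infty\geq\min_{c,a}R_{ca}\geq R-2$. Hence $\vartheta^2\geq1-2^{3-R}=1-\epsilon/4$, which completes the proof.
\end{proof}

The labels can be turned into arbitrary quantum states. Let $\NN$ additionally prepare a state $\sigma_a$ whenever its label is $a$. This leaves the minimization defining $Z$ unchanged and appends the same states to the barycenter. In Theorem~\ref{thm:order} two labels differ with probability at most $J\epsilon$. By a union bound, the marginal on $r$ of the appended systems is then within $2rJ\epsilon$ in trace norm of $\sum_a\mu_a\sigma_a^{\otimes r}$. Conversely, by the quantum de Finetti theorem~\cite{HM}, every local limit of permutation-invariant states is a mixture of tensor powers. Up to approximation, symmetry is thus the only constraint on such a subsystem.

The proof also shows that no tensor power need be an asymptotically optimal choice in Eq.~\eqref{eq:radius}. Take $J=2$, uniform $\mu$ and $\epsilon=1/4$, and let $\sigma$ be any state on the output of $\GG$, with label distribution $q$. Operator concavity and H\"older's inequality give
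\begin{equation*}
 \Tr B(\sigma^{\otimes\ell})^{1-\alpha}\leq\sum_{\bm b}\|B_{\bm b}\|\prod_iq_{b_i}^{1-\alpha}.
\end{equation*}
This is at most the right-hand side of Eq.~\eqref{eq:cavity} with $q_a^2$ in place of $w_a(n)$, and $\max_a(\frac12-q_a^2)\geq\frac14$. So some output of $\GG^{\otimes\ell}$ has divergence $D_\alpha$ at least $\ell(\chi_\infty+\gamma/8)$ from $\sigma^{\otimes\ell}$. Its tensor powers keep this excess per use.

\section{The Shape of the Reliability Function}
Let $P_e(n,R)$ be the least average error probability of a code for $\NN^{\otimes n}$ with at least $2^{nR}$ messages, arbitrary input states and an arbitrary decoding measurement. The reliability function is
\begin{equation*}
 E(R)\equiv\limsup_{n\to\infty}-\frac1n\log P_e(n,R),
\end{equation*}
and $C(\NN)$ denotes the classical capacity. We now make all labels but one rare, and let each label determine how many noiseless bits are delivered. A pattern that is far from constant activates the channels $\KK_a$, which then carry the message. Errors are consequently dominated by patterns in which one unfavorable label fills almost the whole block.

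\begin{thm}
\label{thm:shape}
Let $F:[0,\infty)\to[0,\infty)$ be non-increasing and positive precisely on $[0,1)$, and let $0<\epsilon<1$. For every sufficiently large integer $\Lambda$ there is a channel $\NN$ with $|C(\NN)/\Lambda-1|\leq\epsilon$ such that, for all $r\geq\epsilon$,
\begin{equation*}
 F(r+\epsilon)-\epsilon\leq\frac{E(\Lambda r)}{\Lambda}\leq F(r-\epsilon)+\epsilon.
\end{equation*}
The same bounds hold if $E$ is defined with $\liminf$.
\end{thm}

\begin{proof}
Choose $J$ with $\eta\equiv1/(J-1)\leq\epsilon/4$, and put $r_a=(a-1)\eta$. Let $\delta=\min\{\epsilon/4,\epsilon/(2F(0))\}$. Apply Proposition~\ref{prop:switch} with $\kappa=\eta$ and $\Gamma=2(1+F(0))/\delta$. Using $\Lambda$ independent copies of $(\pi,v)$, the channels $\KK_a^{\otimes\Lambda}$ satisfy the proposition with constants $\Lambda\eta$ and $\Lambda\Gamma$.

The input of $\NN$ consists of the input of these channels and of classical strings $y_1,\ldots,y_J$, where $y_a$ has $R_a=\lceil\Lambda r_a\rceil$ bits. The channel draws the label $a$ with probability
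\begin{equation*}
 p_a=2^{-\Lambda F(r_a)}\quad(a<J),\qquad p_J=1-\sum_{a<J}p_a.
\end{equation*}
It outputs $a$, the string $y_a$ and the output of $\KK_a^{\otimes\Lambda}$. As $\Lambda$ grows, $p_J\to1$. We assume $p_J\geq1/2$ and $\Lambda\eta\geq2$.

\textit{Capacity.} Signaling with $y_J$ alone gives $C(\NN)\geq p_J\Lambda$. For the converse, condition on a pattern. The Holevo information of any ensemble is at most the largest relative entropy of an output with respect to the reference state, taken to be uniform on the strings.

By Proposition~\ref{prop:switch}(a), the quantum outputs of the uses labeled $J$ contribute at most $n\Lambda\eta$. By the Araki--Lieb inequality, the quantum output of any other use adds at most $2\Lambda\log d$, where $d$ is the largest output dimension of the $\KK_a$. The strings are classical and add at most $n\Lambda$. Averaging over the pattern,
\begin{equation*}
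 C(\NN)\leq\Lambda\bigl[1+\eta+2(1-p_J)\log d\bigr].
\end{equation*}
Since $d$ does not depend on $\Lambda$, the claim on the capacity follows.

\textit{Upper bound.} Let $a$ be the largest label with $r_a\leq r-2\eta$. Either $a=J$ or $r_a>r-3\eta$, and in both cases $F(r_a)\leq F(r-\epsilon)$. With probability $p_a^n$, all labels equal $a$. On this event the Holevo information of any code is at most
\begin{equation*}
 n(R_a+\Lambda\eta)\leq n(\Lambda r-1).
\end{equation*}
By the Holevo bound and Fano's inequality, the conditional error probability at rate $\Lambda r$ is bounded away from zero. Hence $E(\Lambda r)\leq\log(1/p_a)\leq\Lambda F(r-\epsilon)+1$.

\textit{Lower bound.} We may assume $r+\epsilon<1$. Let the messages be the elements of $\FF_2^k$, with $k=\lceil n\Lambda r\rceil$. Call a label \textit{good} if $r_a\geq r+\epsilon/2$. For a good label, $(1-\delta)R_a\geq\Lambda r+2$.

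For each good $a$, encode the message into the $n$ strings $y_a$ by a linear map that stays injective when restricted to any set of at least $(1-\delta)n$ uses. Such a map exists for $n\geq2$, since a random one fails with probability at most $2^n2^k2^{-(1-\delta)nR_a}\leq2^{1-n}$. The other strings are fixed. As the quantum input use $\psi_{\pi,v}$, with one random $\pi$ for the code and an independent $v$ for each message. There are three kinds of patterns.

First, if a good label occupies at least $(1-\delta)n$ uses, the strings determine the message.

Second, the probability that a label which is not good occupies that many uses is at most
\begin{equation*}
 J\,2^n\,2^{-(1-\delta)n\Lambda F(r+\epsilon)}.
\end{equation*}

Third, if $n-\max_an_a>\delta n$, the receiver performs the measurement of Proposition~\ref{prop:switch}(b) and looks for the unique message consistent with the result. A wrong message is consistent with probability $2^{-Y}$. By Eq.~\eqref{eq:links}, the error probability averaged over codes is at most
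\begin{equation*}
 2^k\,2^{-\Lambda\Gamma\delta n/2}\leq2^{1-n\Lambda F(0)}.
\end{equation*}

For every $n\geq2$, some fixed code has error at most the sum of the last two bounds. The exponent is therefore at least $(1-\delta)\Lambda F(r+\epsilon)-1\geq\Lambda[F(r+\epsilon)-\epsilon]$.
\end{proof}

For these channels, the regularized sphere-packing expression $E_{\mathrm{sp}}(R)\equiv\sup_{0<\alpha<1}s\,[\chi_\alpha^\infty(\NN)-R]$ need not approximate the reliability function within any constant factor. Take $F=1$ on $[0,1)$, $\epsilon\leq1/3$ and $r=1-2\epsilon$, so that $E(\Lambda r)\geq(1-\epsilon)\Lambda$. Equation~\eqref{eq:radius}, applied with the reference state of a constant pattern, gives
\begin{equation*}
 s\chi_\alpha^\infty(\NN)\leq\log(1/p_a)+s(R_a+\Lambda\eta)
\end{equation*}
for every label $a$. Average the cases $a=J$ and $a=1$ with weights $r-\eta$ and $1-r+\eta$. This yields $E_{\mathrm{sp}}(\Lambda r)\leq(2\epsilon+\eta)\Lambda+1\leq3\epsilon\Lambda$.

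\section{Discussion}
The non-multiplicativity found in Ref.~\cite{CMRW} leaves no local correlations in the limit of many uses. We have shown that, at every R\'enyi order strictly between zero and one, it can instead survive as long-range order. The mechanism is that two kinds of noise may each be harmful alone but harmless when they occur together, anywhere in the block. The same mechanism allows the reliability function to approximate any positive non-increasing profile below capacity, in the sense of Theorem~\ref{thm:shape}. The codes that achieve this need only pairs of maximally entangled registers, but the pairs are spread over the entire block.

Our channels have very large dimensions, and we do not know how small an example can be. They also depend on the set of orders and on the accuracy. It remains open whether one channel can be ordered for all $\alpha\in(0,1)$, or whether every channel has locally product barycenters in some neighborhood of $\alpha=1$. Similarly, Theorem~\ref{thm:shape} is an approximation result, and it does not decide whether the reliability function of a fixed channel can have a true jump at high rates.

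\end{document}
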